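# How Many Slices Make a Generalized Sliced Distance a Metric on Densities?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Sliced Probability Metrics (GSPMs) compare two densities through the laws of a family of real-valued functions, called slices. We determine when a fixed finite family gives a true metric on densities on $[0,1]^d$, $d\ge2$. First, the least number of Lipschitz slices is exactly $d+1$. For slices with gradient in $L^\gamma$, $\gamma\ge 1$, it is $\lfloor\min(\gamma,d)\rfloor+1$. Second, on $C^r$ densities one suitable $C^s$ slice suffices if $s<r+1$, and no finite number suffices if $s\ge r+1$. Third, for densities in $H^r$ with integer $r\geq 1$ and for $1<s<r+1$, we find the supremum of the Hölder exponents with which a Cramér GSPM built from finitely many $C^s$ slices controls the $L^2$ distance. One slice achieves every exponent below this supremum.

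## 1 Introduction

Slicing reduces the comparison of two high-dimensional distributions to comparisons on the line. Kolouri, Nadjahi, Şimşekli and Shahrampour [1] allow nonlinear slices and an arbitrary one-dimensional metric. They show that the resulting GSPM is a metric exactly when the slices determine the density. Their examples use a continuum of slices, whereas a computation uses finitely many. It is therefore natural to ask how far the family can be reduced.

Finitely many linear slices never determine all smooth densities [2], although they can determine point clouds of a given size [3, 4]. Nonlinear slices do better. Kolmogorov's superposition theorem [5], with the Lipschitz inner functions of Fridman [6] and Kahane [7], implies that $2d+1$ Lipschitz slices determine every measure on the cube. This is the smallest Lipschitz count we know of in earlier work, even for densities. Sternfeld [8] showed that $2d+1$ terms are needed to represent all continuous functions exactly. For representation almost everywhere, one continuous inner function is enough [9]. At the smooth end, Vitushkin and Henkin [10] and Fridman [11] showed that sums of functions of finitely many fixed $C^1$ slices are never dense. Hence such slices cannot determine all measures. Sharp stability exponents are known for the full family of linear slices [12–14].

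In this paper, we show that for densities the answer is governed by regularity, and we locate the thresholds. We lower the Lipschitz count from $2d+1$ to $d+1$, prove that this is optimal, and find the count for every first-order Sobolev class (Theorem 1). On smoothness classes, the count jumps from one to infinity when the slices are one derivative smoother than the densities (Theorem 2). Finally, we give matching bounds on the stability exponent (Theorem 3). Throughout, the slices are fixed before the densities are chosen. We do not treat schemes that redraw slices at each iteration.

## 2 Preliminaries

Let $d\ge2$ and $Q=[0,1]^d$. For $u\in L^1(Q)$ and measurable $f:Q\to\mathbb R$, let $f_\#u$ be the pushforward of the signed measure $u\,dx$. Its cumulative function is $A_fu(t)=\int_{\{f\le t\}}u$.

A family $F=(f_1,\dots,f_L)$ *determines* a class of densities if, within that class, $f_{i\#}p=f_{i\#}q$ for all $i$ implies $p=q$. Equivalently, the GSPM built from $F$ and any one-dimensional metric is a metric on the class. With $u=p-q$, we use the total variation and Cramér GSPMs
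$$\zeta_{\rm TV}(u)=\frac1L\sum_{i}\|f_{i\#}u\|,\qquad \zeta_{\rm C}(u)=\Big(\frac1L\sum_i\|A_{f_i}u\|_{L^2(\mathbb R)}^2\Big)^{1/2},$$
where $\|\cdot\|$ is the total variation norm.

The spaces $W^{1,\gamma}$, $H^r$ and $C^{m,\alpha}$ are the usual ones on $Q$. We put $C^{m,0}=C^m$ and $C^s=C^{\lfloor s\rfloor,s-\lfloor s\rfloor}$. Condition 2 of [1] asks for a bounded Lipschitz gradient, which on $Q$ is the class $C^{1,1}$.

## 3 GSPMs with Finitely Many Slices

We begin with arbitrary densities.

**Theorem 1.** *Let $1\le\gamma\le\infty$ and $k=\lfloor\min(\gamma,d)\rfloor$.*

*(a) For any $k$ slices in $W^{1,\gamma}$, some bounded non-uniform density has the same slices as the uniform density.*

*(b) For every $L>k$ there are $L$ continuous slices in $W^{1,\gamma}$ such that all densities satisfy*
$$\Big(1-\frac kL\Big)\|p-q\|_1\le\zeta_{\rm TV}(p-q)\le\|p-q\|_1 .$$

All proofs are in the supplement. The least number of slices is thus $k+1$: it is $d+1$ for Lipschitz slices, and three for $H^1$ slices in every dimension. The constant $1-k/L$ is optimal, because by (a) any $k$ terms of $\zeta_{\rm TV}$ can be made to vanish together.

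## 4 GSPMs on Smooth Densities

For continuous densities, the intermediate counts disappear.

**Theorem 2.** *Let $m\ge0$ be an integer, $0\le\alpha\le1$, and $r,s\ge0$.*

*(a) No finite family of $C^{m+1,\alpha}$ slices determines the $C^{m,\alpha}$ densities.*

*(b) If $s<r+1$, some single $C^s$ slice determines the $C^r$ densities. Also, some single $C^{m,1}$ slice determines the $C^m$ densities.*

### 4.1 Example: slices satisfying Condition 2

The class $C^{1,1}$ lies exactly at a threshold. One such slice determines all $C^1$ densities, but no finite family determines all Lipschitz densities.

The slice is explicit. Write $x=(x_1,y)$ with $y\in[0,1]^{d-1}$. Choose distinct $t_j\in(0,1)$ and monomials $\varphi_j(y)$ so that each monomial is paired with a dense set of $t_j$. For small, rapidly decreasing $c_j>0$, set
$$h(t,y)=t+\sum_jc_j\varphi_j(y)\big[(t-t_j)_+^\nu-t(1-t_j)^\nu\big],\qquad f(h(t,y),y)=t, \tag{1}$$
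with $\nu=2$. At $t_j$, the derivative of the sliced density jumps by a multiple of one moment of $p$ along the level set $\{f=t_j\}$. These moments determine $p$. In particular, the maximum mean discrepancy with kernel $e^{-(f(x)-f(x'))^2}$ is a metric on $C^1$ densities.

## 5 Stability of the Cramér GSPM

We now ask for which $\theta\in(0,1]$ there is a constant $C$ such that
$$\|p-q\|_2\le C\,\zeta_{\rm C}(p-q)^\theta\,\|p-q\|_{H^r}^{1-\theta}\quad\text{for all densities }p,q\in H^r. \tag{2}$$

**Theorem 3.** *Let $r\ge1$ be an integer and $1<s<r+1$. Put*
$$\kappa=\frac{d-1}2,\qquad b=\max\Big\{d,\ \frac{r+\kappa}{r+1-s}\Big\},\qquad \theta^*=\frac r{r+\kappa+sb}.$$

*(a) For every $0<\theta<\theta^*$, some single $C^s$ slice satisfies (2).*

*(b) For $\theta^*<\theta\le1$, no finite family of $C^s$ slices satisfies (2). For integer $s$, this also holds for $C^{s-1,1}$ slices.*

So adding finitely many slices never raises the critical exponent. The exponent tends to zero as $s\uparrow r+1$, in line with Theorem 2. Under Condition 2 with $d=r=2$, it equals $4/15$.

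## 6 Conclusion

We determined how many fixed slices make a GSPM a metric on densities on the cube, in terms of the regularity of the slices and of the densities. We also found the critical stability exponent of the Cramér GSPM in the range of Theorem 3. Whether (2) can hold at $\theta=\theta^*$ is not decided here.

## Supplementary Material

For each negative result we construct a bounded $u\ne0$ of mean zero. The densities are then $q=1$ and $p=1+u/\|u\|_\infty$. Note that (2) is homogeneous in $u$.

### Proof of Theorem 1(a)

Here $F\in W^{1,k}(Q;\mathbb R^k)$. Let $\ell$ be the essential supremum of the rank of $\nabla F$.

**If $\ell<d$.** After relabelling, the minor $\det\partial(f_1,\dots,f_\ell)/\partial(x_1,\dots,x_\ell)$ is nonzero on a set of positive measure (it equals $1$ if $\ell=0$). Put
$$J(\varphi)=\det\frac{\partial(f_1,\dots,f_\ell,\varphi)}{\partial(x_1,\dots,x_{\ell+1})}.$$
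For $\varphi\in C_c^\infty(\operatorname{int}Q)$ and $g\in C_c^\infty(\mathbb R^k)$,
$$\int g(F)J(\varphi)=-\sum_{\ell<i\le k}\int\varphi\,\partial_ig(F)\,J(f_i).$$
For smooth $F$ this is integration by parts, since a row of cofactors is divergence free. It extends to $W^{1,k}$ by mollification, because only minors of $\nabla F$ of order at most $k$ occur, and these converge in $L^1$.

The right side vanishes by the definition of $\ell$. Hence $v=J(\varphi)\in L^1$ satisfies $F_\#v=0$. Taking $\varphi=x_{\ell+1}$ on a large compact set makes $v\neq0$. Now let
$$u=\operatorname{sgn}v-\mathbb E[\operatorname{sgn}v\mid F],$$
with expectation under Lebesgue measure. Then $u$ is bounded and $F_\#u=0$. It is nonzero because $\int uv=\int|v|>0$.

**If $\ell=d$.** Then $k=d$. Let $E=\{\det\nabla F\ne0\}$. Up to a null set, $Q$ is a countable union of sets on which $F$ is Lipschitz. By the area formula, $F_\#1_E$ therefore has a density $\rho\not\equiv0$.

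Fix $c>0$ such that $G=\{\rho\ge c\}$ has positive measure. Translation is continuous in $L^1$, so for small $\delta$ there is a set $Z$ of positive measure and diameter less than $\delta$ such that
$$w=1_Z-1_{Z+\delta e_1}-1_{Z+\delta e_2}+1_{Z+\delta e_1+\delta e_2}$$
vanishes outside $G$. All coordinate marginals of $w$ vanish. The bounded function $u=1_E\cdot(w/\rho)\circ F$ has $F_\#u=w\ne0$, and all its slices vanish. ∎

### Proof of Theorem 1(b)

The upper inequality holds because pushforward contracts total variation. For the lower one we use Baire category, as in [7].

Put $n=L-k$. For $\varphi\in C(Q)$ with $|\varphi|\le1$, let $\mathcal G(\varphi,\varepsilon)$ be the set of continuous $F$ for which there are continuous $g_i:\mathbb R\to[-1,1]$ with
$$\Big\|n\varphi-\sum_ig_i\circ f_i\Big\|_1<\varepsilon.$$
This set is open in the uniform norm. Suppose $F$ lies in it for all rational $\varepsilon>0$ and a countable dense set of $\varphi$. Dominated convergence then gives $n\int\varphi u\le\sum_i\|f_{i\#}u\|$ for every $u\in L^1$. Taking the supremum over $\varphi$ proves the theorem.

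So it suffices to find a nonempty complete space $\mathcal X$ of continuous $W^{1,\gamma}$ maps in which each $\mathcal G(\varphi,\varepsilon)$ is open and dense.

Call $F$ *$\delta$-tiled* if there are finitely many disjoint closed boxes $Z$ of diameter less than $\delta$ with two properties:

- Their union $U$ has measure greater than $1-\delta$.
- Each $Z$ has $n$ indices $i$ and values $v_{Z,i}$ such that $\{f_i=v_{Z,i}\}\cap U=Z$ up to a null set.

For such $F$, pick $x_Z\in Z$. Let $g_i(v_{Z,i})=\varphi(x_Z)$ and $g_i=0$ elsewhere. Then $\sum_i g_i\circ f_i=n\varphi(x_Z)$ almost everywhere on $Z$. Replacing the spikes of $g_i$ by narrow tents shows that $F\in\mathcal G(\varphi,\varepsilon)$ once $\delta$ is small in terms of $\varphi,\varepsilon,L$.

**If $\gamma\ge d$.** Let $\mathcal X$ consist of the maps $f_i(x)=\sum_j\psi_{ij}(x_j)$, where each $\psi_{ij}$ is nondecreasing, $\psi_{ij}(0)=0$, and $\sum_i\psi_{ij}$ is 1-Lipschitz. This is a set of Lipschitz maps, compact in the uniform norm. We show that tiled maps are dense in it.

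Multiply a given $F\in\mathcal X$ by $1-\tau$, and cut each coordinate interval into $M$ equal blocks. On a block of the $j$th coordinate, the increments $a_i$ of the $\psi_{ij}$ sum to at most $(1-\tau)/M$. In the interior of the block, choose disjoint closed intervals $J_1,\dots,J_L$ with $|J_i|>a_i$ and total length greater than $(1-\tau)/M$.

Redefine $\psi_{ij}$ to be affine with increment $a_i$ on $J_i$, and constant on the other intervals. On each gap between intervals, make it affine with a tiny positive increment. Choose all gap increments linearly independent over the field generated by all the $a_i$. The new map lies in $\mathcal X$, within $O(\tau+1/M)$ of $F$.

Take as boxes the products of the chosen intervals. On each box all $f_i$ are affine, and at most $d$ are nonconstant. The nonconstant ones have null level sets. Constant values of $f_i$ on different boxes differ, since they involve different sets of gap increments. Thus the new map is $\delta$-tiled for small $\tau$ and large $M$.

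**If $\gamma<d$.** Now $\gamma<k+1$. For Lipschitz $F$, let $\Sigma(F)$ be the compact set of points that have no neighbourhood on which $n$ components are constant. Put
$$\mathcal E(F)=\int_{\Sigma(F)}(1+|\nabla F|^\gamma).$$
The next lemma adapts the averaged projection of Federer and Fleming [15]. The same integer thresholds occur for Sobolev homeomorphisms of low rank [16].

**Lemma 1.** *For Lipschitz $F$ and $\varepsilon>0$ there is a Lipschitz $F'$ with*
$$\|F'-F\|_\infty<\varepsilon,\qquad\mathcal E(F')<\varepsilon,\qquad\|\nabla F'-\nabla F\|_\gamma^\gamma\le C\mathcal E(F)+\varepsilon,$$
*where $C=C(d,L,\gamma)$.*

*Proof.* Write $y\in\mathbb R^L$ as $2m+y'$ with $m\in\mathbb Z^L$ and $y'\in[-1,1]^L$. Let $\rho(y)$ be the $(k+1)$st smallest of the $|y_i'|$. For $0<\tau<1$ define
$$\Pi(y)_i=2m_i+\operatorname{clip}_{[-1,1]}\big(y'_i/\max(\rho(y),\tau)\big).$$
This map is well defined and Lipschitz, and $\Pi-\mathrm{id}$ is bounded. Its local Lipschitz constant at $y$ is at most $C/\rho(y)$. Let $N_\tau$ be the closed set where $\rho\le\tau$, or two of the $|y_i'|$ agree, or one equals $1$. Off $N_\tau$, $n$ components of $\Pi$ are locally constant.

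Let $\chi:Q\to[0,1]$ be Lipschitz and equal to $1$ near $\Sigma=\Sigma(F)$, with support $S$ such that $|S\setminus\Sigma|$ is small. For $z$ uniform in $[-1,1]^L$, put
$$y(x)=F(x)/\delta+z,\qquad F'=F+\delta\chi\,(\Pi(y)-y).$$
For small $\delta$ we have $\|F'-F\|_\infty<\varepsilon$ and
$$|\nabla F'-\nabla F|\le C1_S\frac{1+|\nabla F|}{\rho(y)},\qquad\Sigma(F')\subset(S\setminus\Sigma)\cup\{x\in\Sigma:y(x)\in N_\tau\}.$$

For each $x$, $y(x)$ is uniform modulo $2\mathbb Z^L$. Since $\mathbb P(\rho<t)\le Ct^{k+1}$, we have $\mathbb E\rho^{-\gamma}<\infty$. The resulting bounds on $\|\nabla F'-\nabla F\|_\gamma^\gamma$ and on $\mathcal E(F')$ thus have expectations at most
$$C\int_S(1+|\nabla F|^\gamma)\quad\text{and}\quad C\int_{S\setminus\Sigma}(1+|\nabla F|^\gamma)+C\mathcal E(F)\,\mathbb E[\rho^{-\gamma}1_{N_\tau}],$$
respectively. Take $|S\setminus\Sigma|$ and $\tau$ small, and choose $z$ by Markov's inequality. ∎

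Let $\mathcal X$ be the set of limits, in the Banach space $C\cap W^{1,\gamma}$, of Lipschitz maps $F_j$ with $\mathcal E(F_j)\to0$. It is closed and contains $0$. Iterating Lemma 1 with rapidly decreasing tolerances gives, for any Lipschitz $F$ and $\varepsilon'>0$, a map $F^*\in\mathcal X$ with
$$\|F^*-F\|_\infty<\varepsilon',\qquad\|\nabla F^*-\nabla F\|_\gamma\le C\mathcal E(F)^{1/\gamma}+\varepsilon'. \tag{3}$$

Given a point of $\mathcal X$, take a nearby Lipschitz $F$ with $\mathcal E(F)$ small. Fill most of $Q\setminus\Sigma(F)$ with finitely many disjoint small closed cubes, near each of which $n$ components are constant. Surround the cubes by thin disjoint collars. For each cube, add to those $n$ components tiny multiples of a Lipschitz bump that equals $1$ on the cube and $0$ beyond its collar. Choose the new constant values of $f_i$ to be distinct and to avoid the countably many atoms of the old $f_{i\#}1$.

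The new map is $\delta$-tiled, is close to $F$, and still has small $\mathcal E$. Apply (3) to it, with $\varepsilon'$ small enough to stay in $\mathcal G(\varphi,\varepsilon)$. This proves density. ∎

### Proof of Theorem 2(b)

We use (1) with other values of $\nu$. For the second claim take $\nu=m+1$. The case $m=0$ also gives the first claim for $r=0$. For $r>0$, take a non-integer $\nu$ with $\max(s,1)<\nu<r+1$.

Choose $\sum_j c_j\|\varphi_j\|_{C^{\lceil\nu\rceil+1}}$ so small that $\partial_th\ge1/2$. Then $H(t,y)=(h(t,y),y)$ is a bi-Lipschitz bijection of $Q$. Both $H$ and its inverse, and hence $f$, are $C^\nu$ for non-integer $\nu$ and $C^{\nu-1,1}$ for integer $\nu$.

Let $u=p-q$ satisfy $f_\#u=0$. This means $\int u(H)\,\partial_th\,dy=0$ for almost every $t$. Put $n=\lfloor\nu\rfloor$ and $\beta=\nu-n$. Differentiating $n-1$ times gives
$$\int u(H(t,y))\,\partial_t^nh(t,y)\,dy=G(t)\quad\text{for a.e. }t. \tag{4}$$
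Here $G$ is a finite sum of integrals of products of $(\partial_1^au)(H)$ and $\partial_t^{a'}h$ with $a,a'\le n-1$, and $G=0$ if $n=1$. By the regularity of $u$, both $G$ and $u\circ H$ have increments $o(\delta^\beta)$ over distances $\delta$, uniformly.

Up to a term independent of $t$, $\partial_t^nh$ is a positive multiple of $\sum_lc_l\varphi_l(y)(t-t_l)_+^\beta$, where $t_+^0=1_{t>0}$. Subtract (4) at $t_j-\delta$ from (4) at $t_j+\delta$, and divide by $\delta^\beta$. Let $\delta\to0$, avoiding the exceptional null set. The difference quotient of $(t-t_l)_+^\beta$ is bounded by $2$, equals $1$ for $l=j$, and tends to $0$ for $l\neq j$. Dominated convergence gives
$$\int u(H(t_j,y))\,\varphi_j(y)\,dy=0.$$
By continuity, $u(H(t,\cdot))$ is orthogonal to every monomial for every $t$. Thus $u=0$. ∎

### Localization, and proof of Theorem 2(a)

Let the slices be $C^1$. Shrink a ball in $Q$ until each $\nabla f_i$ and each $\nabla f_i\wedge\nabla f_j$ is either identically zero or nowhere zero on it. We will use only mean-zero functions $u$ supported near its centre, so constant slices can be dropped.

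If two remaining gradients are parallel, then near the centre $f_j$ is a $C^1$ diffeomorphic reparametrization of $f_i$. In that case $\|A_{f_j}u\|_2\le C\|A_{f_i}u\|_2$, and $f_j$ can be dropped. Finally, add two linear slices in new directions, so that $L\ge2$ and $f_L$ is not an original slice.

After a fixed dilation and affine changes of the values, the slices are defined on the ball $B_3$ and satisfy
$$\|f_i-\langle e_i,\cdot\rangle\|_{C^1}<\tau .$$
The $e_i$ are now pairwise non-parallel unit vectors, and $\tau$ is as small as we wish in terms of them.

For $y\perp e_i$, let $\chi_i(te_i+y)$ be the product of two smooth factors. The first is a cutoff in $t$, equal to $1$ for $|t|\le1+\tau$ and to $0$ for $|t|\ge1+2\tau$. The second is a bump in $y$ of integral $1$, supported in $|y|\le\tau$. For $j\ne i$, we have $|f_j|<1$ on the support of $\chi_i$.

Write $R_iu$ for the density of $f_{i\#}u$. For $g$ supported in $[-1,1]$, put
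$$T_ig=g(f_i)\,\chi_i\,\partial_{e_i}f_i .$$
Changing variables along lines parallel to $e_i$ gives $R_iT_ig=g$.

For $j\ne i$, complete $(f_i,f_j)$ by $d-2$ linear forms to a diffeomorphism $\Psi$ that is $C^1$-close to a linear isomorphism. Then
$$R_jT_ig(t)=\int K_{ij}(t',t)\,g(t')\,dt',$$
where $K_{ij}$ is the integral of $(\chi_i\partial_{e_i}f_i/|\det\nabla\Psi|)\circ\Psi^{-1}$ over the last $d-2$ coordinates. This kernel has compact support in $\{|t|<1\}$.

Set $R=(R_i)_i$ and $T(g_1,\dots,g_L)=\sum_iT_ig_i$. On tuples supported in $[-1,1]$ we obtain
$$RT=I+K, \tag{5}$$
where $K$ is the integral operator with kernels $K_{ij}$. Related closed-range arguments for linear slices appear in [17].

Now let the slices be $C^{m+1,\alpha}$, so that $K_{ij}\in C^{m,\alpha}$. Let $E$ be the space of $C^{m,\alpha}(\mathbb R)$ functions supported in $[-1,1]$. The operator $K$ is compact on $E^L$. For $m=\alpha=0$ this follows from Arzelà–Ascoli. Otherwise $K$ maps $C^0$ boundedly into $C^{m,\alpha}$, and $E$ embeds compactly in $C^0$.

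The range of $I+K$ therefore has finite codimension, so it contains a nonzero element of $\{0\}^{L-1}\times E$. If $g$ is a preimage, then $u=Tg$ is a nonzero, compactly supported $C^{m,\alpha}$ function with $R_1u=\dots=R_{L-1}u=0$. In particular, $u$ has mean zero. ∎

### Proof of Theorem 3(b)

Localize as above. Mollify at scale $1/\lambda$, using a compactly supported kernel with enough vanishing moments. On $B_2$ this gives smooth $\tilde f_i$ that converge to $f_i$ in $C^1$ as $\lambda\to\infty$, with
$$\|f_i-\tilde f_i\|_\infty\le C\lambda^{-s},\qquad\|\partial^n\tilde f_i\|_\infty\le C_n\lambda^{(n-s)_+}.$$
Write $A_i=A_{f_i}$, and mark by a tilde the operators built from the $\tilde f_i$.

We have $|(A_i-\tilde A_i)u(t)|\le\int_{|f_i-t|\le C\lambda^{-s}}|u|$. Apply Young's inequality, and then Cauchy–Schwarz on level sets. For $u$ supported in a ball of radius $\rho$ inside $B_2$, this gives
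$$\|(A_i-\tilde A_i)u\|_2\le C\lambda^{-s}\big\|R_i|u|\big\|_2\le C\lambda^{-s}\rho^\kappa\|u\|_2 . \tag{6}$$

Fix $\phi\in C_c^\infty$ of mean zero with $\|\phi\|_2=1$. For large $\mu$, take $M\asymp\mu^d$ translates $\phi_l$ of $\mu^{d/2}\phi(\mu x)$ with disjoint supports in $B_{1/2}$. On their span $V$ we have $\|u\|_{H^n}\le C_n\mu^n\|u\|_2$.

For two choices of $\lambda=\mu^a$, we construct smooth mean-zero functions $u$ with
$$\|u\|_2\ge\tfrac12,\qquad\|u\|_{H^r}\le C\mu^r,\qquad\zeta_{\rm C}(u)\le C\lambda^{-s}\mu^{-\kappa}. \tag{7}$$
As $\mu\to\infty$, (2) then forces $\theta\le r/(r+\kappa+sa)$.

**First choice: any $1<a<d$.** Fix a large integer $N$. For $u\in V$, the function $\tilde A_iu$ is supported in $[-1,1]$. Using $\tilde f_i$ as a coordinate, the chain rule gives $\|\partial^N\tilde A_iu\|_2\le C_N\lambda^N\|u\|_2$.

Split $[-1,1]$ into $\lfloor M/(2NL)\rfloor$ equal intervals. Require every $\tilde A_iu$ to be orthogonal, on each interval, to the polynomials of degree less than $N$. This leaves a subspace $V'$ of dimension at least $M/2$, on which
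$$\|\tilde A_iu\|_2\le C_N(\lambda/\mu^d)^N\|u\|_2\le C\lambda^{-s}\mu^{-\kappa}\|u\|_2.$$

By (6) applied to each $\phi_l$, the operator $(A_i-\tilde A_i)_i$ has squared Hilbert–Schmidt norm at most $CM\lambda^{-2s}\mu^{-2\kappa}$ on $V$. Some member of an orthonormal basis of $V'$ therefore satisfies (7).

**Second choice: $a=(r+\kappa)/(r+1-s)$.** Put $\Lambda=\lambda^{(r+1-s)/r}=\mu^{1+\kappa/r}$. Convexity of $n\mapsto(n-s)_+$ gives $|\partial^n\tilde f_i|\le C\Lambda^{n-1}$ for $1\le n\le r+1$. The inverse coordinate maps obey the same bounds, as one sees by rescaling by $\Lambda$.

Let $\|g\|_\Lambda=\sum_{|n|\le r}\Lambda^{-|n|}\|\partial^ng\|_2$. The chain rule gives
$$\|\tilde Tg\|_\Lambda\le C\|g\|_\Lambda,\qquad\|\tilde Kg\|_\Lambda\le C\|g\|_2,\qquad\|\tilde R\phi_l\|_\Lambda\le C\mu^{-\kappa}.$$
For the last bound, $\partial^n\tilde R_i\phi_l$ is $O(\Lambda^n\mu^{1-d/2})$ and is supported in an interval of length $O(1/\mu)$.

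The kernels of $\tilde K$ are uniformly bounded, and so is its Hilbert–Schmidt norm on $L^2([-1,1])^L$. Hence $\tilde K=K_1+K_2$ with $\|K_1\|\le1/2$ and $\operatorname{rank}K_2\le n_0$, where $n_0$ does not depend on $\mu$. Choose a unit vector $u_0$ in the span of $n_0+1$ bumps such that $g=(I+K_1)^{-1}\tilde Ru_0$ satisfies $K_2g=0$.

Then $\|g\|_2\le C\mu^{-\kappa}$ and $g=\tilde Ru_0-\tilde Kg$. So $g$ is smooth, compactly supported in $(-1,1)$, and $\|g\|_\Lambda\le C\mu^{-\kappa}$.

Put $u=u_0-\tilde Tg$. By (5), $\tilde Ru=0$, so $u$ has mean zero and $\tilde A_iu=0$. Since $\Lambda^r\mu^{-\kappa}=\mu^r$, the first two bounds in (7) hold. The third follows from (6), applied to the $n_0+1$ bumps and to $\tilde Tg$.

Letting $a\uparrow d$ in the first choice and combining the two gives $\theta\le\theta^*$. ∎

### Proof of Theorem 3(a)

The idea is to carry each transverse Fourier coefficient of $u$ on its own frequency in the slice.

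**The slice.** Fix $b'>b$. Since $b'(r+1-s)>r+\kappa$, every small $\eta\in(0,1/2)$ satisfies
$$\frac{b'(r+1)}{1+\eta}>r+sb'+\kappa+\eta. \tag{8}$$
Take a large integer $\mu_1$ and put
$$\mu_{j+1}=\lceil\mu_j^{1+\eta}\rceil,\qquad\lambda_j=\mu_j^{b'},\qquad a_j=\lambda_j^{-s}\mu_j^{-\kappa-\eta}.$$

Let $(\psi_m)$ be the orthonormal cosine basis of $L^2([0,1]^{d-1})$. Since $\mu_j^d\le\lambda_j$, we can assign to the indices $m\in\{0,\dots,\mu_j-1\}^{d-1}$ distinct multiples $\omega_{j,m}$ of $2\pi\mu_j$ in $[\lambda_j,C\lambda_j]$. Define
$$h_j(t,y)=a_j\sum_m\pm\sqrt2\sin(\omega_{j,m}t)\,\psi_m(y).$$

We use the Salem–Zygmund inequality [18]: a sum of $M$ uniformly bounded trigonometric polynomials of degree at most $D\ge 2$ has sup norm $O(\sqrt{M\log D})$ for some choice of signs. With such signs, $\|h_j\|_\infty\le\lambda_j^{-s}\mu_j^{-\eta/2}$. By Bernstein's inequality, $\sum_j\|h_j\|_{C^s}$ is then small.

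Consequently the maps
$$H_j(t,y)=\Big(t+\sum_{l<j}h_l(t,y),\ y\Big),\qquad 2\le j\le\infty,$$
are uniformly bi-Lipschitz bijections of $Q$. For finite $j$ and $n\ge1$, they satisfy $|\partial_t^nH_j|\le C_n\lambda_{j-1}^{n-1}$. Let $f\in C^s$ be the first component of $H_\infty^{-1}$.

**A near-isometry.** For $v\in H^1(Q)$ put $M_jv(t)=a_j^{-1}\int v\,h_j\,dy$. Split $[0,1]$ into $\mu_j$ equal intervals $I$. Let $\bar v$ be obtained from $v$ by freezing $t$ at the left endpoint of each $I$. Let $\pi_j$ be the projection in $y$ onto the $\psi_m$ used in $h_j$.

The sines are orthogonal on each $I$, so $\|M_j\bar v\|_2=\|\pi_j\bar v\|_2$. Write $v-\bar v$ as an integral of $\partial_tv$, and use this orthogonality with Minkowski's inequality. This bounds both $\|v-\bar v\|_2$ and $\|M_j(v-\bar v)\|_2$ by $\|\nabla v\|_2/\mu_j$. The same bound holds for $\|v-\pi_jv\|_2$. Hence
$$\|M_jv-M_j\bar v\|_2+\big|\,\|M_j\bar v\|_2-\|v\|_2\big|\le3\|\nabla v\|_2/\mu_j. \tag{9}$$

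**Expanding the slice.** Let $u=p-q$, scaled so that $\|u\|_{H^r}=1$, and put $\varepsilon=\|u\|_2\le1$. Interpolation gives $\|\nabla u\|_2\le C\varepsilon^{1-1/r}$. For a large constant $C_0>\mu_1$, take the least $j$ with $\mu_j\ge C_0\varepsilon^{-1/r}$. Below, the $o(\cdot)$ terms are uniform as $C_0\to\infty$.

Put $v=u\circ H_j$ and $\beta=M_j\bar v$. By (9),
$$\|\beta\|_2\asymp\varepsilon,\qquad\|M_jv-\beta\|_2=o(\varepsilon),\qquad\|M_lv\|_2\le C\varepsilon\quad(l\ge j).$$
Let $S(x_1,y)=\int_0^{x_1}u(t,y)\,dt$. On $[0,1]$ we have $A_fu=\int S\circ H_\infty\,dy$. Taylor's formula with integral remainder gives
$$A_fu=\Phi+\sum_{l\ge j}a_lM_lv+\rho,\qquad\Phi=\int S\circ H_j\,dy,$$
where $\|\rho\|_2\le C\lambda_j^{-2s}\|\nabla u\|_2\le C\lambda_j^{-2s}\mu_j\varepsilon$. Since $sb'>d>1+\kappa+\eta$ and $\sum_{l>j}a_l=o(a_j)$, we get
$$\|A_fu-\Phi-a_j\beta\|_2=o(a_j\varepsilon). \tag{10}$$

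**The term $\Phi$ cannot cancel $a_j\beta$.** The function $S$ has $r+1$ square-integrable derivatives in $x_1$. Extend it in $x_1$, and remove the $x_1$-frequencies above $\lambda_{j-1}$ to get $S_0$. Then
$$\|S-S_0\|_2\le C\lambda_{j-1}^{-r-1},\qquad\|\partial_t^N(S_0\circ H_j)\|_2\le C_N\lambda_{j-1}^N.$$

Split each $I$ into equal intervals $J$ of length $\ell\asymp(\lambda_{j-1}\lambda_j)^{-1/2}$. There is a function $P$, polynomial of degree less than $N$ on each $J$, with
$$\|\Phi-P\|_2\le C\lambda_{j-1}^{-r-1}+C_N(\ell\lambda_{j-1})^N=o(a_j\varepsilon). \tag{11}$$
The last step uses $\varepsilon\ge\mu_j^{-r}$, inequality (8), and a large fixed $N$.

On each $I$, let $\Gamma$ be the mean-zero primitive of $\beta$. All frequencies of $\beta$ there are at least $\lambda_j$, so $\|\Gamma\|_2\le\|\beta\|_2/\lambda_j$. It follows that
$$\sum_J\|\Gamma\|_{L^\infty(J)}^2\le\ell^{-1}\|\Gamma\|_2^2+2\|\Gamma\|_2\|\beta\|_2\le3\|\beta\|_2^2/\lambda_j.$$
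Integration by parts gives $|\int_JP\beta|\le C_N\ell^{-1/2}\|P\|_{L^2(J)}\|\Gamma\|_{L^\infty(J)}$. Summing over $J$,
$$|\langle P,\beta\rangle|\le C_N(\ell\lambda_j)^{-1/2}\|P\|_2\|\beta\|_2=o(1)\,\|P\|_2\|\beta\|_2.$$
Therefore $\|P+a_j\beta\|_2\ge a_j\|\beta\|_2/2$.

Fix $C_0$ large. By (10), (11) and the minimality of $j$,
$$\zeta_{\rm C}(u)\ge c\,a_j\varepsilon\ge c'\,\varepsilon^{\,1+(1+\eta)(sb'+\kappa+\eta)/r}.$$
The exponent tends to $1/\theta^*$ as $\eta\downarrow0$ and $b'\downarrow b$. Given $\theta<\theta^*$, we choose these parameters so that it is at most $1/\theta$, which proves (2). ∎
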